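# Homogeneous Superpotentials under the Sign Condition Alone: When Do Energy Minimizers Solve the Hemivariational Inequality?

Claude

*Autonomous unpublished manuscript*

We consider Dirichlet problems for symmetric coercive second order systems with $m$ variables and $N$ unknowns. The load is in $L^q$, and the superpotential is locally Lipschitz, independent of $x$, and subject only to a sign condition. We prove that energy minimizers always solve the hemivariational inequality, with an integrable reaction, if and only if $(m-1)(N-1)\le 1$. In the case $m=N=2$ of plane elasticity, we obtain a Hölder estimate which is independent of the growth of the superpotential. Our counterexample has smooth data for $m=2$, $N\ge3$, and an unbounded load for $m\ge 3$, $N\ge2$.

*Keywords:* Hemivariational inequality; Sign condition; Linear elasticity; Vortex; Eigenvalue problem

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

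Hemivariational inequalities describe the equilibrium of bodies whose energy contains a nonconvex and nonsmooth term, the superpotential (see [12,13]). When the energy is locally Lipschitz, under the usual growth assumptions, Clarke's calculus [4] shows that its minimizers are solutions. In this article we ask whether this principle survives when no growth is prescribed.

Let $\Omega\subset\mathbb R^m$ be a bounded Lipschitz domain and let $V=H^1_0(\Omega;\mathbb R^N)$. Functions in $H_0^1$ are extended by zero, and $\|\cdot\|$ is the $L^2$ norm. We consider a form

$$a(u,v)=\int_\Omega A(x)\nabla u\cdot\nabla v\,dx,\qquad a(v,v)\ge c_0\|\nabla v\|^2\quad\text{for all }v\in V,\tag{1}$$

where $c_0>0$ and $A$ is symmetric, bounded and measurable. By Korn's inequality this covers anisotropic and nonhomogeneous linear elasticity. The load satisfies

$$f\in L^q(\Omega;\mathbb R^N),\qquad \max\{1,2m/(m+2)\}<q<\infty.\tag{2}$$

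The superpotential $j:\mathbb R^N\to\mathbb R$ is locally Lipschitz and *homogeneous*, which means here that it does not depend on $x$. We write $j^0$ and $\partial j$ for its generalized directional derivative and generalized gradient [4]. Our only further hypothesis is the sign condition: for some $k\ge0$,

$$j^0(\xi;-\xi)\le k|\xi|\quad\text{for all }\xi\in\mathbb R^N.\tag{3}$$

Integrating (3) along rays, we see that $g(\xi)=j(\xi)-j(0)+k|\xi|$ satisfies

$$g(0)=0,\qquad 0\le g(t\xi)\le g(\xi)\quad\text{for }0\le t\le1.\tag{4}$$

Hence the energy

$$E(u)=\frac12a(u,u)+\int_\Omega j(u)\,dx-\int_\Omega f\cdot u\,dx\in(-\infty,+\infty]$$

is coercive and weakly lower semicontinuous, and it attains its minimum on $V$. By a minimizer we always mean a global one. The associated problem is the following.

(P) Find $u\in V$ such that $a(u,v)+\int_\Omega j^0(u;v)\,dx\ge\int_\Omega f\cdot v\,dx$ for all $v\in V\cap L^\infty$.

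Since $j^0(u;v)$ need not be integrable, we understand (P) as in [11,12,14].

**Definition 1** A function $u\in V$ is a solution of (P) if there is a reaction $\chi\in L^1(\Omega;\mathbb R^N)$ with $\chi\in\partial j(u)$ a.e. and

$$a(u,v)+\int_\Omega\chi\cdot v\,dx=\int_\Omega f\cdot v\,dx\quad\text{for all }v\in V\cap L^\infty.\tag{5}$$

For $N=1$ a sign condition is known to suffice. This goes back to Strauss [17], Rauch [15] and Brezis and Browder [2]; for minimizers see Degiovanni and Zani [6]. For $N\ge2$, the existence theory of Naniewicz [11] requires in addition the directional growth condition

$$j^0(\xi;\xi'-\xi)\le C_r(1+|\xi|^s)\quad\text{for }|\xi'|\le r,\tag{6}$$

with a subcritical exponent $s$. So does the theorem of Panagiotopoulos, Bocea and Rădulescu [14] on double eigenvalue problems, which is our starting point. Euler equations without growth conditions have also been obtained by using convexity [5,9], which is not available here.

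We shall prove the following result.

**THEOREM 1** *For integers $m,N\ge1$ the following assertions are equivalent.*

(i) *For all $\Omega,a,f,j$ satisfying* (1)–(3), *every minimizer of $E$ is a solution of* (P).

(ii) *For all such data, at least one minimizer of $E$ is a solution of* (P).

(iii) $(m-1)(N-1)\le1$.

The cases $m=1$ and $N=1$ are classical. The new content lies in the next two statements.

**THEOREM 2** *Let $m=N=2$ and assume* (1)–(3). *There are $\sigma\in(0,1)$ and $C>0$, depending only on $\Omega$, $a$ and $q$, such that every minimizer of $E$ satisfies*

$$\|u\|_{C^{0,\sigma}(\overline\Omega)}\le C\,(k+\|f\|_{L^q}).\tag{7}$$

*Moreover, $u$ solves* (P) *with $\chi\in L^\infty$.*

**THEOREM 3** *Let $\Omega$ be the unit ball, and consider one of the following cases.*

(a) *$m=2$, $N\ge3$, and $a$ is the Lamé form*

$$a(u,u)=\int_\Omega|\nabla u|^2+\alpha\,(\partial_1u_1+\partial_2u_2)^2\,dx,\tag{8}$$

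*where $0<\alpha<\alpha_0$ and $\alpha_0$ is an absolute constant.*

(b) *$m\ge3$, $N\ge2$, and $a$ is any form* (1) *with constant coefficients.*

*Then there exist a load $f$ and $j\in C^\infty(\mathbb R^N)$, with $j\ge0$ and $\xi\cdot\nabla j(\xi)\ge0$, such that $\nabla j(u)\notin L^1$ for every minimizer $u$ of $E$. In case* (a), *$f\in C_c^\infty$. In case* (b), *$f\in L^q$ for all $q<m/2$.*

**Remarks**

1. Even a bounded superpotential may satisfy (3) and violate (6) for every $s$. An example is $j(\xi)=\min\{1,e^{|\xi|}|\xi_2|\}$.

2. In (8) the component $u_3$ is elastically uncoupled from $u_1,u_2$, and without it Theorem 2 applies. The minimizers of Theorem 3(a) are unbounded, although the problem is planar, coercive and has smooth data.

3. Theorem 3 does not exclude solutions which are not minimizers. Nor do we decide what happens in three-dimensional elasticity with constant coefficients and a bounded load.

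The proofs have a common geometric origin. By (4), the regions where $g$ is large are unions of outward half-rays. In $\mathbb R^2$ a loop cannot wind around a half-ray. We make this quantitative by a filling inequality which does not depend on $g$, and then use the methods of Morrey [10] and Widman [18]. In $\mathbb R^3$ a loop can wind around a half-ray, so that a thin radial barrier forces a vortex. For a suitable cross-section of the barrier, this vortex drives the minimizer *away* from the origin, and the process can be repeated indefinitely. The vortex is located by the ball construction of Jerrard [8] and Sandier [16].

## 2. A FILLING APPROACH IN THE PLANE

We identify $\mathbb R^2$ with $\mathbb C$, denote the unit disc by $\mathbb D$, and write $\oint$ for the integral over $S^1=\mathbb R/2\pi\mathbb Z$.

**LEMMA 1** *Let $g:\mathbb R^2\to[0,\infty]$ be a Borel function satisfying* (4). *Every $\gamma\in H^1(S^1;\mathbb R^2)$ is the trace of some $v\in H^1(\mathbb D;\mathbb R^2)$ such that*

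$$\int_{\mathbb D}|\nabla v|^2\le C\oint|\gamma'|^2,\qquad\int_{\mathbb D}g(v)\le C\oint g(\gamma),$$

*where $C$ is an absolute constant.*

*Proof* Put $\ell=\oint|\gamma'|$ and $\rho=\min|\gamma|$, and use polar coordinates $(r,\theta)$. If $\rho\le\ell$, then $|\gamma|\le2\ell$ and $v=r\gamma(\theta)$ has the required properties.

If $\rho>\ell$, the loop lies in a disc which misses the origin. Hence $\gamma=|\gamma|e^{i\phi}$ with $\phi\in H^1(S^1;\mathbb R)$ and $\rho|\phi'|\le|\gamma'|$. For $2/3\le r\le1$ set

$$v=\big(\rho+(3r-2)(|\gamma(\theta)|-\rho)\big)e^{i\phi(\theta)}.$$

On this ring $|\partial_rv|\le3\ell$, $|\partial_\theta v|\le|\gamma'|$ and $g(v)\le g(\gamma(\theta))$.

Choose $\theta_*$ such that $g(\gamma(\theta_*))$ does not exceed the mean of $g(\gamma)$. Let $\theta_\pm$ be affine functions on $[1/3,2/3]$, with slopes in $[6\pi,12\pi]$ and $\theta_\pm(1/3)=\theta_*$, such that $\phi(\theta_-(2/3))=\min\phi$ and $\phi(\theta_+(2/3))=\max\phi$. For $1/3\le r\le2/3$ set

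$$v=\rho\exp\big(i\operatorname{med}\{\phi(\theta),\phi(\theta_-(r)),\phi(\theta_+(r))\}\big),$$

where med is the middle one of three numbers. The median equals $\phi(\theta)$ for $r=2/3$ and $\phi(\theta_*)$ for $r=1/3$. It always coincides with one of its arguments. Therefore, almost everywhere on this ring,

$$|\nabla v|\le C\big(|\gamma'(\theta)|+|\gamma'(\theta_-(r))|+|\gamma'(\theta_+(r))|\big),$$

$$g(v)\le g(\gamma(\theta))+g(\gamma(\theta_-(r)))+g(\gamma(\theta_+(r))).$$

Finally, put $v=\rho e^{i\phi(\theta_*)}$ for $r\le1/3$. Integration gives both estimates. ∎

The next lemma concerns quasi-minima in the spirit of [7].

**LEMMA 2** *Let $m=2$, $n\ge0$, and let $g$ be as in Lemma 1. For $U=(w,w')\in H^1_0(\Omega;\mathbb R^2\times\mathbb R^n)$ put $e(U)=|\nabla U|^2+g(w)$. Assume that $e(U)\in L^1$ and that, for some $Q,\beta,r_0>0$ and $b\ge0$,*

$$\int_Be(U)\le Q\int_Be(\tilde U)+b\,r^\beta\tag{9}$$

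*whenever $B\subset\mathbb R^2$ is a disc of radius $r\le r_0$ and $\tilde U\in H^1_0(\Omega;\mathbb R^{2+n})$ equals $U$ outside $B$. Then*

$$\|U\|^2_{C^{0,\sigma}(\overline\Omega)}\le C\Big(b+\int_\Omega e(U)\Big),$$

*where $\sigma\in(0,1)$ and $C$ depend only on $\Omega,n,Q,\beta,r_0$.*

*Proof* Let $\Phi(x,r)=\int_{B(x,r)}e(U)$. We claim that

$$\Phi(x,r)\le C\big(\Phi(x,2r)-\Phi(x,r)\big)+Cb\,r^\beta\tag{10}$$

for small $r$, provided that $B(x,2r)\subset\Omega$ or $x\in\partial\Omega$.

In the first case choose $\rho\in(r,2r)$ such that $U$ is of class $H^1$ on $\partial B(x,\rho)$ and

$$\rho\int_{\partial B(x,\rho)}e(U)\le2\big(\Phi(x,2r)-\Phi(x,r)\big).$$

In $B(x,\rho)$ replace $w$ by the rescaled filling of Lemma 1 and $w'$ by its harmonic extension. Then (9) gives (10).

In the second case take $\tilde U=\zeta U$, where $0\le\zeta\le1$, $|\nabla\zeta|\le2/r$, $\zeta=0$ in $B(x,r)$ and $\zeta=1$ outside $B(x,2r)$. We have $g(\zeta w)\le g(w)$. Since $\Omega$ is Lipschitz, $U$ vanishes on a fixed proportion of the ring between these discs. Thus (10) follows from (9) and Poincaré's inequality on the ring.

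Adding $C\Phi(x,r)$ to both sides of (10), we get $\Phi(x,r)\le c_1\Phi(x,2r)+b\,r^\beta$ with $c_1<1$. Choose $\sigma\in(0,1)$ with $2\sigma<\beta$ and $4^\sigma c_1<1$. We iterate first at boundary points, and then at interior points for radii below the distance to the boundary. This gives $\Phi(x,r)\le C(b+\int e(U))r^{2\sigma}$ for all $x$ and $r$. Morrey's Dirichlet growth theorem [10] ends the proof. ∎

We also record a standard fact.

**LEMMA 3** *Let $w:\Omega\to\mathbb R^N$ be measurable, and suppose that $w$ is bounded or that $j$ is globally Lipschitz. Let $X$ be a vector space and let $G:X\to L^1(\Omega;\mathbb R^N)$ and $\ell:X\to\mathbb R$ be linear, with $\ell(v)\le\int j^0(w;Gv)$ on $X$. Then $\ell(v)=\int\chi\cdot Gv$ for some $\chi\in L^\infty$ with $\chi\in\partial j(w)$ a.e.*

*Proof* The functional $\ell$ vanishes on $\ker G$, so it is defined on $G(X)$. The map $\psi\mapsto\int j^0(w;\psi)$ is sublinear and continuous on $L^1$. By the Hahn–Banach theorem, $\ell$ is represented by some $\chi\in L^\infty$ with $\int\chi\cdot\psi\le\int j^0(w;\psi)$ for all $\psi\in L^1$. Localizing this inequality gives $\chi\in\partial j(w)$ a.e. ∎

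*Proof of Theorem 2* Put $M=k+\|f\|_{L^q}$ and $q'=q/(q-1)$. From $E(u)\le E(0)$ we obtain $\int_\Omega e(u)\le CM^2$. Let $\tilde u=u-\varphi$, where $\varphi\in V$ vanishes outside a disc $B$ of radius $r$. The inequality $E(u)\le E(\tilde u)$ gives

$$\frac12a(\varphi,\varphi)+\int_Bg(u)\le-a(\tilde u,\varphi)+\int_Bg(\tilde u)+\int_\Omega(k+|f|)|\varphi|.$$

Here $|a(\tilde u,\varphi)|\le C\|\nabla\tilde u\|_{L^2(B)}\|\nabla\varphi\|$, and the last integral is at most $CMr^{2/q'}\|\nabla\varphi\|$. By (1) and Young's inequality, (9) holds with $b=CM^2$, $\beta=4/q'$ and $Q$ depending only on $a$. Lemma 2 yields (7).

Since $u$ is bounded, we may apply Fatou's lemma to $(E(u+tv)-E(u))/t\ge0$ as $t\downarrow0$, for $v\in V\cap L^\infty$. We find $\int f\cdot v-a(u,v)\le\int j^0(u;v)$, and Lemma 3 provides $\chi$. ∎

## 3. LIFTING THE MINIMIZERS BY A VORTEX

We place ourselves in the setting of Theorem 3. In case (a) it suffices to treat $N=3$, because further components which do not enter $j$ or $f$ vanish for every minimizer.

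Let $L$ be the operator associated with $a$. We take $f=Lu^0$, where $u^0$ has compact support in $\Omega$, is smooth outside the origin, and near the origin is given by

$$u^0=(2,x_1,x_2)\ \text{ in case (a)},\qquad u^0=\log\frac1{|x|}\,\Big(1,\frac{x_1}{|x|},0,\dots,0\Big)\ \text{ in case (b)}.$$

Then $f$ has the stated regularity. Up to a constant, the energy is

$$E_j(u)=\frac12a(u-u^0,u-u^0)+\int_\Omega j(u).$$

We denote its minimum by $\mu(j)$ and the set of its minimizers by $\mathcal M(j)$.

Let $\mathcal J$ be the class of smooth functions $j\ge0$, bounded together with each derivative, such that $\xi\cdot\nabla j(\xi)\ge0$. We use freely the $L^p$ and Schauder estimates for strongly elliptic systems with constant coefficients [1,10]. For $j\in\mathcal J$ we have two facts.

(F1) Every minimizing sequence of $E_j$ has a subsequence which converges strongly in $V$ to an element of $\mathcal M(j)$. Consequently $\mathcal M(j)$ is compact, and each of its neighbourhoods in $V$ contains $\{E_j\le\mu(j)+\vartheta\}$ for some $\vartheta>0$.

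(F2) If $u\in\mathcal M(j)$, then $L(u-u^0)=-\nabla j(u)$ and $\|u-u^0\|_{C^{1,1/2}(\overline\Omega)}\le C\|\nabla j\|_\infty$. In case (a), $u$ is smooth.

We write $h=\xi_1$ and $z=y/h$, where $y=\xi_2+i\xi_3$ in case (a) and $y=\xi_2$ in case (b). The same letters denote these quantities evaluated on a map $u$, and they inherit its accents and indices. Put $\kappa=\alpha^2$ in case (a) and $\kappa=1$ in case (b).

For $R>0$, we call $x$ an *$R$-point* of $u$ if $u$ is $C^1$ near $x$, $h(x)>R$, $|z(x)|<\kappa$, and

$$\det\nabla z(x)>0\ \text{ in case (a)},\qquad\nabla z(x)\ne0\ \text{ in case (b)}.$$

Let $\mathcal J_R$ be the set of those $j\in\mathcal J$ for which every minimizer has an $R$-point. Since $\mathcal M(0)=\{u^0\}$, we have $0\in\mathcal J_1$. The aim of this section is the following lemma.

**LEMMA 4** *Let $j\in\mathcal J_R$, $R'>R$ and $\vartheta>0$. There is $p\in\mathcal J$, vanishing for $h\le R/4$, such that $j+p\in\mathcal J_{R'}$ and $\mu(j+p)<\mu(j)+\vartheta$.*

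In case (b) we may take $p=0$. Indeed, by (F2), at the points $x=re_2$ every minimizer satisfies $h\to\infty$, $z\to0$ and $r\,\partial_1z\to1$ as $r\to0$. The rest of the section deals with case (a).

We first choose the cross-section of the barrier. For small $\tau>0$ let

$$\Gamma'(s)=e^{i(s+\tau\sin3s)}.$$

Since $\Gamma'(s+2\pi/3)=e^{2\pi i/3}\Gamma'(s)$, the curve $\Gamma$ is closed. It has length $2\pi$ and curvature $1+3\tau\cos3s>0$, and it bounds a compact convex set $K$. We translate it so that $0\in\operatorname{int}K$. For $\gamma\in H^1(S^1;\mathbb C)$ define

$$D(\gamma)=\oint|\gamma'|^2-2\pi,\qquad P(\gamma)=\oint(\operatorname{Re}\gamma')^2\cos^2\theta,\qquad S(\gamma)=\oint\operatorname{Re}\gamma'\,\cos^2\theta.$$

The function $c=\operatorname{Re}\Gamma'$ is even, has mean zero, and equals $\cos s-\tau\sin s\sin3s+O(\tau^2)$. Hence

$$P(\Gamma(\cdot+\theta_0))=P_*+P_1(1+\cos2\theta_0),\qquad S(\Gamma(\cdot+\theta_0))=-S_*\cos2\theta_0,\tag{11}$$

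where $P_*=P(\Gamma(\cdot+\pi/2))$ and

$$P_1=\frac12\oint c^2\cos2s=\frac\pi4+O(\tau),\qquad S_*=-\frac12\oint c\cos2s=\frac{\pi\tau}4+O(\tau^2).$$

We fix $\tau$ once and for all so that $P_1>0$ and $S_*>0$.

**LEMMA 5** *Let $\gamma\in H^1(S^1;\mathbb C\setminus\operatorname{int}K)$ have degree $d$ about the origin. Then $\oint|\gamma'|^2\ge2\pi d^2$. If $d=1$, then*

$$S(\gamma)\ge\frac{S_*}2-\frac{S_*}{P_1}\big(P(\gamma)-P_*\big)-CD(\gamma),\tag{12}$$

*where $C$ depends only on $\Gamma$.*

*Proof* Write $\gamma=\Gamma(s)-i\varrho\,\Gamma'(s)$, where $\varrho\ge0$ is the distance to $K$. Then

$$|\gamma'|^2=\varrho'^2+\big(1+\varrho(1+3\tau\cos3s)\big)^2s'^2,\qquad\oint s'=2\pi d.$$

This proves the first assertion. It also shows that the loops with $d=1$ and $D=0$ are exactly the $\Gamma(\cdot+\theta_0)$.

On these loops the functional $\Psi=S+(S_*/P_1)(P-P_*)$ equals $S_*$, by (11). A sequence of loops with $d=1$ and $D\to0$ is bounded in $H^1$. Each of its weak limits has $d=1$ and $D=0$, and is therefore a strong limit. Thus there is $D_0>0$ such that $\Psi\ge S_*/2$ whenever $D\le D_0$. For $D>D_0$, (12) follows from $\Psi\ge-C(1+D)$. ∎

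*Proof of Lemma 4 in case* (a) By finite iteration, it is enough to reach

$$R'=(1+\nu)R,\qquad\nu=S_*\alpha^3/20.$$

We introduce a large parameter $T$ and set

$$\varepsilon=e^{-T},\qquad\delta=\kappa/T.$$

In this proof, **the constants $C$ depend only on $\Gamma$**. The symbols $O$ and $o$ refer to $T\to\infty$, with $\alpha,j,R$ fixed. All inequalities are asserted for $\alpha$ below an absolute constant, and then for $T$ large.

*Step 1. The barrier.* Fix $\bar u\in\mathcal M(j)$. For each $u\in\mathcal M(j)$, the values of $z$ at the $R$-points form a nonempty open set. By Sard's theorem it contains a regular value of $\bar z$ on $\{\bar h>0\}$. All maps which are $C^1$-close to $u$ also take this value at an $R$-point.

As $\mathcal M(j)$ is compact in $C^1$, we obtain a finite set $Z\subset\{|z|<\kappa\}$ of regular values of $\bar z$ such that every $u\in\mathcal M(j)$ has an $R$-point with $z(x)\in Z$.

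Let $W\ge0$ be smooth on $\mathbb C$ and positive exactly on $\operatorname{int}K$. Let $\eta$ be smooth and nondecreasing, with $\eta=0$ on $(-\infty,1/4]$ and $\eta=1$ on $[1/2,\infty)$. Define

$$p_T(\xi)=\frac{\delta^2}{\varepsilon^2}\,\eta\Big(\frac hR\Big)\sum_{z_0\in Z}W\Big(\frac{z-z_0}\delta\Big).$$

Then $p_T\in\mathcal J$, and $\xi\cdot\nabla p_T(\xi)=0$ for $h>R/2$.

*Step 2. Insertion of a vortex.* Let $\hat u$ be smooth near $\hat x$, with $\hat h(\hat x)>0$, $\hat z(\hat x)=z_0\in Z$ and $\pm\det\nabla\hat z(\hat x)>0$. Use polar coordinates about $\hat x$. For a large fixed $\Lambda$, the map $(\hat z-z_0)/\delta$ sends the circle $r=\Lambda\delta$ outside $K$, with degree $\pm1$. We keep $\hat h$ and replace this map by

$$\min\{r/\varepsilon,1\}\,\Gamma(\pm\theta+\pi/2)\quad\text{for }r\le\delta.$$

On $\delta\le r\le\Lambda\delta$ we join the two loops by interpolating linearly their arguments and the values of the gauge (Minkowski functional) of $K$. The interpolation avoids $\operatorname{int}K$ and has gradient $O(1/\delta)$.

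Call the new map $\hat u+\tilde w$. In the disc $r\le\Lambda\delta$, the function $p_T(\hat u+\tilde w)$ is supported in $r\le\varepsilon$, so its integral is $O(\delta^2)$. We have $\tilde w_1=0$, and the region outside the ring $\varepsilon<r<\delta$ contributes $O(\delta^2)$ to $a(\tilde w,\tilde w)$. On that ring,

$$\nabla(\tilde w_2+i\tilde w_3)=\delta\,\hat h\,\nabla[\Gamma(\pm\theta+\pi/2)]+O(1).$$

Hence $a(\tilde w,\tilde w)=O(\delta^2T)=o(1)$. For the positive sign we get more precisely

$$a(\tilde w,\tilde w)=\hat h(\hat x)^2\delta^2T\,(2\pi+\alpha P_*+o(1)).\tag{13}$$

These estimates are uniform for maps which are bounded in $C^2$ near $\hat x$ and for which $\hat h(\hat x)$ and the Jacobian stay away from zero.

We carry out this insertion for $\bar u$ at the finitely many points of $\{\bar h\ge R/4\}$ where $\bar z\in Z$. Outside the corresponding discs, $p_T(\bar u)=0$ if $\Lambda$ is large. It follows that $\mu(j+p_T)\to\mu(j)$.

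It remains to prove that $j+p_T\in\mathcal J_{(1+\nu)R}$ for large $T$. Suppose that, along a sequence $T\to\infty$, there are $u=u_T\in\mathcal M(j+p_T)$ without any $(1+\nu)R$-point.

*Step 3. Localization and upper bound.* By (F1) we may assume that $u\to u_*\in\mathcal M(j)$ in $V$. Let $x_0$ be an $R$-point of $u_*$ with $z_*(x_0)=z_0\in Z$, and put $H=h_*(x_0)$. Choose a small disc $B\Subset\Omega$ centred at $x_0$ with the following properties.

- On $\overline B$ we have $h_*>R$ and $|u_*-He_1|<\kappa H$. The map $z_*$ is an orientation preserving diffeomorphism of $\overline B$ onto its image, and it avoids $Z\setminus\{z_0\}$.
- For $\varphi\in H^1_0(B)$,
$$\|\nabla^2j\|_\infty\|\varphi\|^2\le\kappa\|\nabla\varphi\|^2,\qquad\|\nabla u_*\|_\infty\|\varphi\|\le\kappa H\|\nabla\varphi\|.\tag{14}$$
- Along a subsequence, $u\to u_*$ in $H^1(\partial B)$. This holds for almost every radius.

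Let $\hat u$ minimize $E_j$ on $u+H^1_0(B;\mathbb R^3)$, and put $w=u-\hat u$. By (14),

$$\Big|E_j(\hat u+\varphi)-E_j(\hat u)-\frac12a(\varphi,\varphi)\Big|\le\frac\kappa2\|\nabla\varphi\|^2\quad\text{for }\varphi\in H^1_0(B;\mathbb R^3).\tag{15}$$

Since $E_j(u)\to\mu(j)$, this implies $w\to0$ in $H^1$. Thus $L(\hat u-u_*)\to0$ in $L^2(B)$, while the trace of $\hat u-u_*$ tends to zero in $H^1(\partial B)\subset W^{3/4,4}(\partial B)$. Therefore $\hat u\to u_*$ in $W^{1,4}(B)$, hence uniformly on $\overline B$. By interior regularity the convergence also holds in $C^2_{\rm loc}(B)$.

In particular, $\hat z=z_0$ at exactly one point $\hat x\in B$, and $\hat x\to x_0$. The quotient $|\hat z(x)-z_0|/|x-\hat x|$ is bounded below on $B$, uniformly in $T$. We insert a vortex at $\hat x$ and compare the resulting map with the minimizer $u$. Setting $\omega=w/(\delta H)$, we deduce from (13) and (15) that

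$$\|\nabla\omega\|^2+\alpha\|\partial_1\omega_1+\partial_2\omega_2\|^2+\frac2{\delta^2H^2}\int_Bp_T(u)\le(2\pi+\alpha P_*+C\alpha^2)T\le7T.\tag{16}$$

*Step 4. Radial variations.* Let $\psi_{x,r}$ be the mean of $\psi\in H^1(\mathbb R^2)$ on $\partial B(x,r)$. The Cauchy–Schwarz inequality gives

$$|\psi_{x,r}-\psi_{x,r'}|\le\Big(\frac1{2\pi}\log\frac{r'}r\Big)^{1/2}\|\nabla\psi\|\quad\text{for }r<r'.\tag{17}$$

In $B$ we have $Lw=\nabla j(\hat u)-\nabla(j+p_T)(u)=O(\varepsilon^{-2})$, so that $\|\nabla w\|_\infty=O(\varepsilon^{-2})$. We apply (17) with $r=\varepsilon^3$ and $r'=2$, in the manner of Brezis and Gallouet [3]. Since $21/(2\pi)<4$, we obtain

$$|\omega|\le2T,\qquad|u-He_1|\le3\kappa H\quad\text{in }B.\tag{18}$$

In particular $h>R/2$, and so $u\cdot\nabla p_T(u)=0$ in $B$.

Let $\phi\in H^1_0(B)$ be a scalar function with $|\phi|\le2T$ and $\|\nabla\phi\|^2\le7T$. Testing the equation for $w$ with $\phi u$ gives

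$$a(w,\phi u)=\int_B\phi\,u\cdot\big(\nabla j(\hat u)-\nabla j(u)\big).$$

By (14), $|a(\omega,\phi u)|\le C\kappa HT$. Moreover, (14), (18) and the convergence of $\hat u$ in $W^{1,4}$ yield

$$\|\nabla(\phi(u-He_1))\|\le3\kappa H\|\nabla\phi\|+2T\|\nabla w\|+\|\phi\nabla\hat u\|\le C\kappa H\sqrt T.$$

Hence $|a(\omega,\phi e_1)|\le C\kappa T$, that is,

$$\Big|\int\nabla\omega_1\cdot\nabla\phi+\alpha\int(\partial_1\omega_1+\partial_2\omega_2)\,\partial_1\phi\Big|\le C\alpha^2T.\tag{19}$$

The choice $\phi=\omega_1$ is admissible, and it leads to

$$\|\nabla\omega_1\|\le C\alpha\sqrt T.\tag{20}$$

*Step 5. Location of the vortex.* Extend $\hat u|_B$ by inversion to the concentric disc $B'$ of double radius. On $B'$ define

$$v=\frac{y-z_0h}{(1-5\kappa)\delta H},\qquad\text{where }(h,y)=\hat u+w.$$

Then $|v|\to\infty$ uniformly on $B'\setminus B$, and $v$ has degree one on $\partial B$. As $\nabla\hat u$ is bounded in $L^4$, we have $\|\nabla\hat u\|_{L^2(Y)}=O(\delta)$ for every set $Y\subset B'$ with $|Y|\le\pi T^{-4}$. For such sets,

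$$\|\nabla v-\nabla(\omega_2+i\omega_3)\|_{L^2(Y)}\le C\alpha^2\sqrt T.\tag{21}$$

Where $v\in(1+\kappa)K$, (18) shows that $(z-z_0)/\delta\in\frac{1-4\kappa}{1-3\kappa}K$. On this last set $W$ has a positive minimum. By (16), the set $\{v\in(1+\kappa)K\}$ therefore has measure $O(\varepsilon^2T)$, and by (21) the integral of $|\nabla v|$ over it is $O(\varepsilon T)$.

The coarea formula gives a regular level in $(1,1+\kappa)$ of the gauge of $v$ which has length $O(\varepsilon T)$. It consists of finitely many closed curves in $B$, and these enclose $\{v\in K\}$. Thus $\{v\in K\}$ is covered by finitely many discs with sum of radii less than $\rho_0=\varepsilon T^2$.

We now let the discs grow as in [8,16]. Whenever two closed discs meet, they are replaced by one which contains both and whose radius is the sum of their radii. Otherwise all discs are dilated about their centres by a common factor. Let $\mathcal B_\rho$ be the disjoint family obtained when the sum of the radii is $\rho$, and stop at $\rho_1=T^{-2}$. All these discs lie in $B'$.

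Let $n(\rho)$ be the sum of the squares of the degrees of $v$ on the boundaries of the discs of $\mathcal B_\rho$. The degrees add up to one, so $n(\rho)\ge1$. Let $Y$ be the union of the discs of $\mathcal B_{\rho_1}$. Applying Lemma 5 on the circles swept out during the growth, we get

$$\int_Y|\nabla v|^2\ge2\pi\int_{\rho_0}^{\rho_1}n(\rho)\frac{d\rho}\rho\ge2\pi(T-4\log T).$$

Comparison with (16), together with (21) and (20), gives

$$\int_{\rho_0}^{\rho_1}(n(\rho)-1)\frac{d\rho}\rho\le C\alpha T,\qquad\|\partial_2\omega_2\|^2\le(P_*+C\alpha)T.\tag{22}$$

We may therefore fix $\rho\in[\rho_0,\varepsilon^{1-C\alpha}]$ with $n(\rho)=1$. One disc of $\mathcal B_\rho$ has degree one and the others have degree zero. Let $x_*$ be the centre of the former.

*Step 6. Shape of the vortex.* For $t\in I=[2\log T,T]$ put $\gamma_t(\theta)=v(x_*+e^{-t}e^{i\theta})$. Let $J$ be the set of $t\in I$ such that $e^{-t}>\rho$ and $\partial B(x_*,e^{-t})$ misses the discs of $\mathcal B_\rho$. The radii of the circles which meet these discs form a set of measure at most $2\rho$. Hence $|J|\ge(1-C\alpha)T$.

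For $t\in J$, the loop $\gamma_t$ avoids $K$ and has degree one, so $D(\gamma_t)\ge0$. By (16) and (21), the Dirichlet integral of $v$ on $B(x_*,T^{-2})$ is at most $(2\pi+C\alpha)T$. It follows that

$$\int_JD(\gamma_t)\,dt+\int_{I\setminus J}\oint|\gamma_t'|^2\,dt+\int_I\oint|\partial_t\gamma_t|^2\,dt\le C\alpha T.\tag{23}$$

We also have

$$e^{-t}\partial_2v=\cos\theta\,\gamma_t'-\sin\theta\,\partial_t\gamma_t.\tag{24}$$

Taking real parts and using (21)–(23), we find $\int_J(P(\gamma_t)-P_*)\,dt\le C\sqrt\alpha\,T$. Integration of (12) now gives

$$\int_JS(\gamma_t)\,dt\ge\Big(\frac{S_*}2-C\sqrt\alpha\Big)T.\tag{25}$$

*Step 7. The lift.* By (23) we can choose $t_1,t_2\in J$ with

$$t_1\le C\alpha T,\qquad t_2\ge(1-C\alpha)T,\qquad D(\gamma_{t_1})\le1.$$

Put $B_i=B(x_*,e^{-t_i})$, and let $\bar\omega_i$ be the mean of $\omega_1$ on $\partial B_i$. The loop $\gamma_{t_1}$ has bounded length and winds around the origin, so it is bounded. Therefore $\partial B_1$ does not meet $B'\setminus B$, and $B_1\subset B$.

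We use (19) with $\phi=\min\{(t-t_1)^+,t_2-t_1\}$, where $t=-\log|x-x_*|$. The first integral in (19) equals $2\pi(\bar\omega_2-\bar\omega_1)$. Since $\partial_1\phi=-e^t\cos\theta$ on $B_1\setminus B_2$, relations (20), (21), (23) and (24) give

$$\int(\partial_1\omega_1+\partial_2\omega_2)\,\partial_1\phi\le-\int_{t_1}^{t_2}S(\gamma_t)\,dt+C\sqrt\alpha\,T.$$

By (23), replacing $[t_1,t_2]$ by $J$ changes the last integral by at most $C\alpha T$. Thus (19) and (25) imply

$$\bar\omega_2-\bar\omega_1\ge\Big(\frac{S_*}{4\pi}-C\sqrt\alpha\Big)\alpha T.\tag{26}$$

By (17), (20) and $t_1\le C\alpha T$, we have $|\bar\omega_1|\le C\alpha^{3/2}T$.

Let $x\in B_2$. The interior gradient estimate on discs of radius $\varepsilon$ gives

$$|\nabla w|=O\big(\varepsilon\|Lw\|_{L^\infty(B)}+\varepsilon^{-1}\|w\|_\infty\big)=O(\varepsilon^{-1})\quad\text{in }B(x,\varepsilon).$$

So $\omega_1(x)$ differs by $o(1)$ from its mean on $\partial B(x,\varepsilon^{1+\alpha})$. By (17) and (20), that mean differs by at most $C\alpha^{3/2}T$ from the mean on $\partial B(x,e^{-t_2})$. The latter differs from $\bar\omega_2$ by $O(\sqrt T)$, by the scale invariant trace and Poincaré inequalities. In view of (26),

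$$\omega_1\ge S_*\alpha T/20\quad\text{in }B_2.$$

Consequently $h=\hat h+\delta H\omega_1>R+\nu H>(1+\nu)R$ in $B_2$.

Finally, $z-z_0$ is a positive multiple of $v$, so it has degree one on $\partial B_2$. A regular value of $z$ close enough to $z_0$ has modulus less than $\kappa$ and has a preimage in $B_2$ with positive Jacobian. This preimage is a $(1+\nu)R$-point of $u$, which is the desired contradiction. ∎

## 4. PROOF OF THEOREMS 3 AND 1

We return to both cases of Theorem 3. A small angular oscillation of the superpotential will produce a large reaction while hardly moving the minimizers.

**LEMMA 6** *Let $j\in\mathcal J_R$, $n\ge1$ and $\vartheta>0$. There are $M>R$ and $p\in\mathcal J$, vanishing for $h\le R/4$, such that $j+p\in\mathcal J_{4M}$, $\mu(j+p)<\mu(j)+\vartheta$ and*

$$\int_{\{u_1<M\}}|\nabla(j+p)(u)|\,dx>n\quad\text{for all }u\in\mathcal M(j+p).\tag{27}$$

*Proof* For $u\in V$ put

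$$G_M(u)=\{x:\ R<h<M,\ |z|<1,\ \nabla\operatorname{Re}z\ne0\}.$$

By Fatou's lemma, the sets $\{u:|G_M(u)|>1/M\}$ are open in $V$. They increase with $M$ and cover $\mathcal M(j)$. By (F1), after decreasing $\vartheta$, we can fix $M$ such that $|G_M(u)|>1/M$ whenever $E_j(u)\le\mu(j)+\vartheta$.

Lemma 4 gives $j'=j+p'\in\mathcal J_{4M}$ with $\mu(j')<\mu(j)+\vartheta$. In particular, $|G_M(u)|>1/M$ on $\mathcal M(j')$.

Let $\zeta\ge0$ be smooth and compactly supported, with $\zeta=1$ for $|z|\le1$. Let $\eta$ be as in Section 3, and set

$$p_\ell(\xi)=\Lambda\ell\,\eta(h/R)\,\zeta(z)\Big(1+\sin\frac{\operatorname{Re}z}\ell\Big),\qquad\Lambda=2M^2\big(n+1+|\Omega|\,\|\nabla j'\|_\infty\big).$$

Then $p_\ell\in\mathcal J$. As $\ell\to0$, $p_\ell\to0$ uniformly and $\nabla p_\ell$ stays bounded.

Take any sequence $\ell\to0$ and any $u_\ell\in\mathcal M(j'+p_\ell)$. By (F1) and (F2), along a subsequence, $u_\ell-u\to0$ in $C^1(\overline\Omega)$ for some $u\in\mathcal M(j')$. So $u_\ell$ eventually has a $4M$-point.

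Put $s_\ell=\operatorname{Re}z_\ell$. On the open set $G=G_M(u)\setminus\{0\}$ we have, in the sense of distributions,

$$\cos(2s_\ell/\ell)\,\nabla s_\ell=\frac\ell2\nabla\sin(2s_\ell/\ell)\to0.$$

Moreover $\nabla s_\ell\to\nabla\operatorname{Re}z\ne0$ locally uniformly in $G$. Hence $\cos^2(s_\ell/\ell)\to1/2$ weakly on compact subsets of $G$. On each such subset, for small $\ell$,

$$\Big|\frac{\partial p_\ell}{\partial\xi_2}(u_\ell)\Big|\ge\frac\Lambda M\cos^2\frac{s_\ell}\ell.$$

It follows that

$$\liminf\int_{\{h_\ell<M\}}|\nabla(j'+p_\ell)(u_\ell)|\ge\frac\Lambda{2M^2}-|\Omega|\,\|\nabla j'\|_\infty=n+1.$$

Since the sequence was arbitrary, $p=p'+p_\ell$ has all the required properties for small $\ell$. ∎

*Proof of Theorem 3* Start with $j_0=0$ and $R_0=1$. Given $j_{n-1}\in\mathcal J_{R_{n-1}}$, Lemma 6 provides $M_n>R_{n-1}$ and $j_n=j_{n-1}+p_n\in\mathcal J_{R_n}$, where $R_n=4M_n$. The functional

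$$I_n(u)=\int_{\{u_1<M_n\}}|\nabla j_n(u)|\,dx$$

is lower semicontinuous on $V$ and exceeds $n$ on $\mathcal M(j_n)$. By (F1) there is $\vartheta_n>0$ such that $I_n>n$ on $\{E_{j_n}\le\mu(j_n)+\vartheta_n\}$. At each stage we take the tolerance in Lemma 6 so small that

$$\mu(j_l)<\mu(j_n)+\vartheta_n\quad\text{for all }l>n.$$

For $l>n$ the function $p_l$ vanishes on $\{h\le M_n\}$, and $M_n\to\infty$. Therefore $j=\sum p_n$ is a locally finite sum. It is smooth and nonnegative, it satisfies $\xi\cdot\nabla j\ge0$, and $j=j_n$ on $\{h\le M_n\}$.

Let $\bar u$ be a weak limit point of a sequence of minimizers of the $E_{j_l}$. Then $E_{j_n}(\bar u)\le\lim_l\mu(j_l)$ for each $n$, and monotone convergence gives $\mu(j)\le\lim_l\mu(j_l)$. Thus every $u\in\mathcal M(j)$ satisfies $E_{j_n}(u)\le\mu(j)\le\mu(j_n)+\vartheta_n$. Hence

$$\int_\Omega|\nabla j(u)|\,dx\ge I_n(u)>n\quad\text{for all }n.\qquad∎$$

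*Proof of Theorem 1* Clearly (i) implies (ii). Theorem 3 shows that (ii) implies (iii), because $m/2>2m/(m+2)$ for $m\ge3$.

Assume (iii), and let $u$ be a minimizer. If $m=N=2$, we apply Theorem 2. If $m=1$, then $u$ is bounded and the last paragraph of the proof of Theorem 2 applies.

For $N=1$ we recall the argument of [15,17]. The function $j_n(\xi)=j(\operatorname{med}\{-n,\xi,n\})$ is globally Lipschitz and satisfies (3), and

$$j(0)-k|\xi|\le j_n(\xi)\le j(\xi)+k(|\xi|-n)^+.$$

Let $E_n$ be the energy with $j_n$ in place of $j$, and let $u_n$ minimize $E_n(v)+\frac12\|v-u\|^2$. The sequence $(u_n)$ is bounded in $V$. By Fatou's lemma, each weak limit point $\bar u$ satisfies $E(\bar u)+\frac12\|\bar u-u\|^2\le E(u)$. So $u_n\rightharpoonup u$, and along a subsequence $u_n\to u$ a.e.

Lemma 3 gives bounded functions $\chi_n\in\partial j_n(u_n)$ with

$$a(u_n,v)+\int(\chi_n+u_n-u)v=\int fv\quad\text{for all }v\in V.$$

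Taking $v=u_n$ and using $\chi_nu_n\ge-k|u_n|$, we obtain $\int|\chi_nu_n|\le C$. For every $r>0$ we have $|\chi_n|\le C_r+|\chi_nu_n|/r$, so $(\chi_n)$ is equi-integrable. A weak limit point $\chi$ in $L^1$ satisfies (5). By Mazur's lemma, and since $\partial j$ is upper semicontinuous with compact convex values, $\chi\in\partial j(u)$ a.e. ∎

## 5. APPLICATION: THE DOUBLE EIGENVALUE PROBLEM FOR BONDED SHEETS

We consider two linearly elastic sheets which occupy the same bounded Lipschitz domain $\Omega\subset\mathbb R^2$. They are fixed along $\partial\Omega$ and glued to each other over $\Omega$. In this section $u_1,u_2\in V=H^1_0(\Omega;\mathbb R^2)$ denote their in-plane displacements, and the adhesive law is $\chi\in\partial j(u_1-u_2)$. The two materials may be different, anisotropic and discontinuous.

This leads to the problem of [14], with $(B_iu,v)_V=\int u\cdot v$ and constant operators $C_i$. In this setting (6) can be removed, and the amplitudes of both eigenfunctions can be prescribed.

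**THEOREM 4** *Let $m=N=2$, let $a_1,a_2$ satisfy* (1), *let $f_1,f_2$ satisfy* (2) *and let $j$ satisfy* (3). *For all $r_1,r_2>0$ there exist Hölder continuous $u_1,u_2\in V$ with $\|u_i\|=r_i$, numbers $\lambda_1,\lambda_2\in\mathbb R$, and $\chi\in L^\infty$ with $\chi\in\partial j(u_1-u_2)$ a.e., such that*

$$\sum_{i=1}^2a_i(u_i,v_i)+\int_\Omega\chi\cdot(v_1-v_2)\,dx=\sum_{i=1}^2\int_\Omega(\lambda_iu_i+f_i)\cdot v_i\,dx\quad\text{for all }v_1,v_2\in V.\tag{28}$$

*Proof* By the direct method, the functional

$$F(u_1,u_2)=\sum_{i=1}^2\Big(\frac12a_i(u_i,u_i)-\int f_i\cdot u_i\Big)+\int j(u_1-u_2)$$

attains a finite minimum under the constraints $\|u_i\|=r_i$. Let $(u_1,u_2)$ be any minimizer, and put $w=u_1-u_2$ and $U=(w,u_2)$. We verify (9), with constants which may now depend on $U$ and $j$.

To restore the constraints we use the functions

$$\psi_i=\zeta(x)\,(1-|U|/M)^+u_i,\qquad0\le\zeta\in C_c^\infty(\Omega).$$

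They belong to $V\cap L^\infty$ and vanish where $|w|\ge M$. For large $M$ and each $i$, there are two cut-off functions $\zeta$ with disjoint supports for which $\int u_i\cdot\psi_i>0$. A disc $B$ of small radius $r$ misses one of the two supports, and we use the corresponding $\psi_i$.

Let $\tilde U=(\tilde u_1-\tilde u_2,\tilde u_2)$ equal $U$ outside $B$. We may assume that $\int_Be(\tilde U)\le\int_Be(U)$, since otherwise (9) is trivial for $Q\ge1$. Poincaré's inequality then gives $\|\tilde u_i-u_i\|\le Cr$. Hence there are $t_i$ with $|t_i|\le Cr$ and $\|\tilde u_i+t_i\psi_i\|=r_i$.

This correction acts only outside $B$ and where $|w|<M$. As $j$ is locally Lipschitz, it changes $F$ by at most $Cr$. Therefore

$$F(u_1,u_2)\le F(\tilde u_1,\tilde u_2)+Cr.$$

The computation in the proof of Theorem 2 now gives (9) with $\beta=\min\{1,4/q'\}$. By Lemma 2, $u_1$ and $u_2$ are Hölder continuous on $\overline\Omega$.

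Let $X$ be the space of pairs $(v_1,v_2)\in(V\cap L^\infty)^2$ with $\int u_i\cdot v_i=0$ for $i=1,2$. For such a pair, the admissible curves $r_i(u_i+tv_i)/\|u_i+tv_i\|$ equal $u_i+tv_i+O(t^2)$ in $V\cap L^\infty$. Minimality and Fatou's lemma give

$$\sum_{i=1}^2\Big(\int f_i\cdot v_i-a_i(u_i,v_i)\Big)\le\int j^0(w;v_1-v_2).$$

Lemma 3, with $G(v_1,v_2)=v_1-v_2$, provides $\chi$ such that (28) holds on $X$, whatever the values of $\lambda_1,\lambda_2$. We choose $\lambda_1$ and $\lambda_2$ so that it also holds for $(u_1,0)$ and $(0,u_2)$. Then (28) holds on $(V\cap L^\infty)^2$, and by density on $V\times V$. ∎
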